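\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{N_{\rm critical}}
\newcommand{\one}{\mathbf{1}}

\title{Learning to Control with Few Samples:\\ Sharp Sample Complexity for Dynamic Programs with I.I.D.\ Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider discounted and finite horizon dynamic programs with known dynamics, driven by i.i.d.\ inputs from an unknown distribution. Russo, Zeevi and Zhang showed that, for optimal stopping in one location family, a number of samples polylogarithmic in the horizon suffices, and they asked how general this is. We answer this question for all time-homogeneous problems with $S$ states and horizon $H$. We show: (i) the worst-case loss from planning with $Q$ when the truth is $P$ is, up to universal constants and a cap at one, the expected Euclidean norm of the $S^2$ largest of $H$ draws of $|dP-dQ|/(dP+dQ)$; (ii) this formula determines the minimax sample complexity of every finite-dimensional family, and a plug-in policy attains it; and (iii) for regular families and $S^2\le H$, that complexity is of order $S^2\log^{2\beta}(eH/S^2)/\epsilon^2$, where $\beta$ is the tail exponent of the log-likelihood ratio. For these families, learning within a single discounted episode is possible if and only if $S=o(\sqrt H)$. In problems with free disposal of resources, $S$ can be replaced by $1$, however large the state space is.
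\end{abstract}

\section{Introduction}

\paragraph{Dynamic programs with exogenous inputs.}
Many models in operations research share one structure. Offers, demands or jobs $X_1,X_2,\ldots$ arrive as independent draws from a distribution $P$. A controller responds, and known equations determine its reward and the next value of a state, such as a stock level or a queue length. Optimal stopping, dynamic pricing, sequential auctions, inventory control and admission control are all of this kind. When $P$ is known, Bellman's equation gives an optimal policy. We write $H$ for the horizon, which is $1/(1-\gamma)$ under a discount factor $\gamma$.

\paragraph{The control problem under incomplete information.}
When $P$ is unknown, the usual remedy is to estimate it and to solve Bellman's equation for the estimate. General guarantees for this plug-in approach need at least of order $H$ samples, which is as many as an entire episode contains.

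\citet{RZZ} found that discounted optimal stopping needs far fewer. They study offers with density proportional to $\exp(-|x-\theta|^\alpha)$ and unknown $\theta$. For $\alpha>1$ the critical sample size of the plug-in policy is $(\log H)^{2-2/\alpha}/(\log\log H)^2$, and for $1/2\le\alpha\le1$ one sample is enough. Their proof uses the asymptotics of the optimal threshold in this family. They suggested that a logarithmic dependence on the horizon might hold for a broad class of problems, including inventory and queueing control, and asked how sample complexity depends on the primitives.

\paragraph{Main contributions.}
We answer this question in the minimax sense. Consider all time-homogeneous problems with $S$ states and total reward at most one. Inputs and actions range over arbitrary sets, and the current input is not counted as part of the state. Given $P$ and $Q$, let
\[
\mu=\frac{P+Q}{2},\qquad \varphi=\frac{dP-dQ}{dP+dQ},\qquad n=\lceil H\rceil,\qquad k=\min\{S^2,n\}.
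\]
Evaluate $|\varphi|$ at $n$ independent draws from $\mu$, order the results as $\varphi_{(1)}\ge\cdots\ge\varphi_{(n)}$, and set
\begin{equation}\label{eq:D}
D_S(P,Q)=\E\sqrt{\varphi_{(1)}^2+\cdots+\varphi_{(k)}^2}.
\end{equation}
Our central result, Theorem~\ref{thm:sens}, says that the worst-case loss from planning with $Q$ when the truth is $P$ equals $\min\{1,D_S(P,Q)\}$ up to universal constants. It holds for every $S$, every horizon and every pair of distributions. It has four consequences.

First, it characterizes the sample complexity of every finite-dimensional family, with no regularity assumptions (Theorem~\ref{thm:general}). A plug-in policy attains the upper bound. The lower bound applies to all policies, including those that keep learning while they act.

Second, for regular families the sample complexity at accuracy $\epsilon$ is of order $\Nc/\epsilon^2$, where
\begin{equation}\label{eq:Nc}
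\Nc=k\Big(\log\frac{en}{k}\Big)^{2\beta}
\end{equation}
and $\beta$ describes the tail of the log-likelihood ratio (Theorem~\ref{thm:regular}). For the family of \citet{RZZ} with $\alpha\ge1$, we have $2\beta=2-2/\alpha$. Their power of $\log H$ therefore suffices for every problem with a fixed number of states, and it is necessary in the worst case.

Third, when exploration must be paid for within a single discounted episode, the minimax regret is of order $(\Nc/H)^{1/3}$ (Theorem~\ref{thm:episode}). It vanishes exactly when $S=o(\sqrt H)$.

Fourth, all of this holds with $S=1$ for problems in which resources can be discarded freely, whatever the number of states. The same analysis also bounds relative regret when rewards are unbounded (Theorem~\ref{thm:relative}).

\paragraph{Broader relevance.}
There are three standard bounds on the effect of model error. The simulation lemma gives $H$ times the total variation distance \citep{KS}. Variance and change-of-measure arguments give $\sqrt H$ times the Hellinger distance \citep{AMK,FKQR}. Entrywise perturbation theory, for stationary and discounted problems, gives $S$ times the largest relative error \citep{OC,Solan}. Up to a constant, $D_S$ is at most each of these, and it can be much smaller than all three. For a Gaussian mean shifted by a small $\Delta$, they give $H\Delta$, $\sqrt H\Delta$ and a vacuous bound. The true order, for $S^2\le H$, is $\min\{1,S\Delta\sqrt{\log(eH/S^2)}\}$.

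\paragraph{Related literature.}
The closest results on stopping are those of \citet{RZZ} and \citet{KGP}. The latter show that $\omega(\log^2H)$ observations suffice for finite horizon stopping in one-parameter families of exponential type. For nonparametric stopping see \citet{GZ} and \citet{CDFS}. For general problems with observed exogenous inputs of finite support, \citet{WSSW} obtain the minimax regret over repeated episodes. Their guarantee takes effect only after entire episodes have been observed.

In horizon-free reinforcement learning \citep{WDYK,LWY,ZZFD}, the number of \emph{episodes} needed is logarithmic in $H$ or independent of it. Each episode contains $H$ observations, whereas we count single observations. \citet{ZZFD} prove a horizon-free bound on the total deviation of optimal values along a trajectory. It is the closest antecedent of our Proposition~\ref{prop:fluct}(i), and the use of monotonicity of optimal values in time also comes from this literature.

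A problem with one action is a finite-memory machine. Our lower bound uses a saturating counter, as in the work of \citet{HC} on testing with finite memory and unlimited time; see \citet{BOS} for a survey. When $S^2\ge n$, formula \eqref{eq:D} reduces to a square function of the kind used by \citet{AKVZ} for the total variation distance between product measures. The estimator we use goes back to \citet{LeCam} and \citet{Birge}, and describing minimax rates by a Hellinger modulus goes back to \citet{DL}.

\paragraph{Organization of the paper.}
Section~\ref{sec:model} gives the model and Section~\ref{sec:policy} the policy. Section~\ref{sec:main} states the sample complexity results, and Section~\ref{sec:found} the sensitivity theorem behind them. Section~\ref{sec:examples} works out examples and Section~\ref{sec:disc} discusses limitations. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:model}

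\paragraph{The model.}
Fix $\gamma\in(0,1]$ and $T\in\{1,2,\ldots,\infty\}$, with $\gamma<1$ or $T<\infty$. Put
\[
w_t=\gamma^{t-1}\one\{t\le T\},\qquad H=\sum_{t\ge1}w_t,\qquad n=\lceil H\rceil .
\]
The weights are nonincreasing and satisfy $w_{t+j-1}\le w_tw_j$.

Inputs take values in an arbitrary measurable space. A \emph{problem} consists of a countable state set, an initial state $s_1$, arbitrary action sets, transition probabilities $p(s'|s,a,x)$ and rewards $r(s,a,x,s')\ge0$. Both $p$ and $r$ are measurable in $x$. We assume $r\le W(x)$ for a function $W$ that is square integrable under the distributions considered.

In period $t$ the controller picks $a_t$ and the input $X_t$ is revealed. The state moves to $s_{t+1}\sim p(\cdot|s_t,a_t,X_t)$ and the reward is $r_t=r(s_t,a_t,X_t,s_{t+1})$. An action may be a rule mapping inputs to decisions, so decisions made after seeing $X_t$ are included.

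Policies may be randomized and history dependent. Write $V_P(\pi)=\E\sum_tw_tr_t$ and $V_P^*=\sup_\pi V_P(\pi)$. The optimal weighted reward $U_t(s)$ from period $t$ onward satisfies
\begin{equation}\label{eq:bellman}
U_t(s)=\sup_a\int\sum_{s'}p(s'|s,a,x)\big[w_tr(s,a,x,s')+U_{t+1}(s')\big]\,dP(x).
\end{equation}
We assume these suprema are attained. Let $\pi_P$ be an optimal Markov policy that attains them.

\paragraph{Classes of problems.}
A problem is \emph{normalized} if $\sum_tw_tr_t\le1$ along every feasible path from every state. This covers a single payoff in $[0,1]$ as well as running rewards in $[0,1/H]$.

A problem has \emph{free disposal} if the controller can make on its own any transition that an input can cause. That is, for every $s,a,x$ there is an action $a'$ with
\[
p(\cdot|s,a',y)=p(\cdot|s,a,x)\quad\text{for all }y.
\]
Optimal stopping has this property. So do multi-unit pricing, sequential auctions, network revenue management and lost-sales inventory control with lead times, provided demand may be refused and stock may be discarded. So does admission control with known service rates, provided a place may be filled by a dummy job.

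We say a problem has \emph{size at most $S$} if it has at most $S$ states or has free disposal. Let $\Mc_S$ be the class of normalized problems of size at most $S$. Thus $\Mc_1$ consists of all normalized problems with free disposal.

\paragraph{Performance metric and objectives.}
The regret of a policy is $\Rc_P(\pi)=V_P^*-V_P(\pi)$. The learner knows the problem and a family $\Fc$ containing $P$. The \emph{sample complexity} $N^*(\epsilon,\delta)$ is the least $N$ with the following property. For every problem in $\Mc_S$, some learner maps $N$ samples to a policy whose regret is at most $\epsilon$ with probability at least $1-\delta$, for every $P\in\Fc$.

When $T=\infty$ we also consider learning within a single episode, as in \citet{RZZ}. The learner has no samples in advance. It watches the inputs until a stopping time $\sigma\ge0$ of its choice and then starts the problem, with all rewards multiplied by $\gamma^\sigma$. Define
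\[
\Rc^*=\sup_{\text{problems in }\Mc_S}\ \inf_{\text{learners}}\ \sup_{P\in\Fc}\ \big(V_P^*-\text{expected reward of the learner}\big).
\]

\paragraph{Admissible distributions and notation.}
Let $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Since $dP=(1+\varphi)d\mu$ and $dQ=(1-\varphi)d\mu$,
\begin{equation}\label{eq:hell}
\mathrm{TV}(P,Q)=\int|\varphi|\,d\mu\le h,\qquad \frac{h^2}2\le\int\varphi^2d\mu\le h^2 .
\end{equation}
A family $\Fc$ has \emph{dimension} $d\ge1$ if every Hellinger ball in $\Fc$ is covered by $e^d$ balls in $\Fc$ of half the radius.

For explicit rates, let $\{P_\theta\}$ be mutually absolutely continuous distributions indexed by a bounded Euclidean set. Write $\Lambda=\log(dP_\theta/dP_{\theta'})$ and $\Delta=|\theta-\theta'|$. Consider the following conditions, for constants $K\ge1$ and $\beta\ge0$.
\begin{itemize}
\item[(R1)] For all $\theta,\theta'$, we have $h(P_\theta,P_{\theta'})\ge\Delta/K$.
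\item[(R2)] For all $\theta,\theta'$ and $u\ge1$, we have $P_\theta(|\Lambda|>K\Delta u^\beta)\le e^{-u}$.
\item[(R3)] For each $\Delta\in(0,1/K]$, some pair at distance $\Delta$ satisfies $P_\theta(|\Lambda|\ge\Delta u^\beta/K)\ge e^{-u}/K$ for all $u\ge1$.
\end{itemize}
A family satisfying all three is \emph{regular with exponent $\beta$}. Condition (R3) says that $\beta$ cannot be lowered, and is used only in lower bounds.

The letters $c$ and $C$ denote positive constants that may change between lines, and $\asymp$ denotes equality up to such constants. They are universal, except that under (R1)--(R3) they may depend on the family. They never depend on $S$, the horizon, the accuracy, the confidence or the problem.

\section{The Plug-in Policy}\label{sec:policy}

The policy has three steps.
\begin{enumerate}
\item Observe $N$ inputs and compute an estimate $\widehat P\in\Fc$.
\item Solve \eqref{eq:bellman} with $\widehat P$ in place of $P$.
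\item Follow $\pi_{\widehat P}$, with no further learning.
\end{enumerate}
To cover irregular families we use an estimator with the following classical guarantee. Appendix~\ref{app:est} contains a proof for completeness.

\begin{lemma}[Le Cam, Birg\'e]\label{lem:est}
If $\Fc$ has dimension $d$, then for each $N\ge1$ there is an estimator $\widehat P\in\Fc$ such that, for all $P\in\Fc$ and $u\ge0$,
\[
P^{\otimes N}\big(h^2(\widehat P,P)>C(d+u)/N\big)\le e^{-u}.
\]
\end{lemma}

Any estimator with this guarantee may be used. The estimator does not depend on the problem, so one estimate serves all problems at once.

\section{Main Results: Sample Complexity}\label{sec:main}

\paragraph{General families.}
About $h^{-2}(P,Q)$ samples are needed to tell $P$ from $Q$. Define
\[
\nu(\epsilon)=\sup\big\{h^{-2}(P,Q):\ P,Q\in\Fc,\ D_S(P,Q)\ge\epsilon\big\},
\]
with $\sup\emptyset=0$. This quantity involves no dynamic program.

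\begin{thm}[Sample complexity of a general family]\label{thm:general}
There is a universal constant $C$ such that, for every family of dimension $d$, every $S\ge1$, every horizon, and all $0<\epsilon\le1/C$ and $0<\delta\le1/8$,
\[
\frac{\nu(C\epsilon)-1}{6}\log\frac1\delta\ \le\ N^*(\epsilon,\delta)\ \le\ 1+C\,\nu(\epsilon/C)\Big(d+\log\frac1\delta\Big).
\]
The plug-in policy attains the upper bound.
\end{thm}

\paragraph{Regular families.}
For regular families $\nu$ can be computed. Recall $\Nc$ from \eqref{eq:Nc}.

\begin{thm}[Sample complexity of a regular family]\label{thm:regular}
For a regular family with exponent $\beta$, uniformly over $S\ge1$, the horizon, $0<\epsilon\le c$ and $0<\delta\le1/8$,
\[
N^*(\epsilon,\delta)\asymp\frac{\Nc}{\epsilon^2}\log\frac1\delta .
\]
The upper bound needs only \emph{(R1)} and \emph{(R2)}.
\end{thm}

\paragraph{Discussion.}
The critical size is of order $\log^{2\beta}(eH)$ under free disposal. It is of order $S^2\log^{2\beta}(eH/S^2)$ for $S\le\sqrt H$, and of order $H$ for larger $S$. The horizon enters through the tail of the likelihood ratio. Shifting a light-tailed density changes the probabilities of rare events by large factors, and a long horizon lets a problem depend on those events. Shifting a density with a Lipschitz logarithm changes all probabilities by nearly the same factor. This accounts for the observation of \citet{RZZ} that heavier tails call for fewer samples.

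\paragraph{Learning within a single episode.}
The next result shows that exploring and then committing has the optimal order of regret for regular families.

\begin{thm}[Single-episode regret]\label{thm:episode}
Let $T=\infty$.
\begin{itemize}
\item[(i)] For a family of dimension $d$ with at least two members, put
\[
\rho=\sup_{P\ne Q\in\Fc}\min\Big\{1,\ D_S(P,Q),\ \frac1{Hh^2(P,Q)}\Big\}.
\]
Then $c\rho\le\Rc^*\le C\rho\,(d+\log(1/\rho))+1/H$.
\item[(ii)] For a regular family, $\Rc^*\asymp(\Nc/H)^{1/3}$. The plug-in policy with $N=\lceil H^{2/3}\Nc^{1/3}\rceil$ attains this order. In particular, $\Rc^*\to0$ as $\gamma\to1$ if and only if $S=o(\sqrt H)$.
\end{itemize}
\end{thm}

\paragraph{Unbounded rewards and relative regret.}
The problems in our lower bounds have optimal value in $[1/2,1]$, so those bounds also hold for relative regret. The following upper bound needs no normalization.

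\begin{thm}[Relative regret]\label{thm:relative}
Assume \emph{(R1)} and \emph{(R2)}. Consider any problem of size at most $S$ with $\sup_\theta\int W^2dP_\theta\le W_0^2$. For every $P$ in the family with $V_P^*>0$, the $N$-sample plug-in policy satisfies
\[
\frac{\E\,\Rc_P(\pi_{\widehat P})}{V_P^*}\ \le\ \frac{CS}{\sqrt N}\Big(\log\frac{eH^2W_0}{V_P^*}\Big)^{\beta}.
\]
\end{thm}

In a single discounted episode, exploration adds at most $N/H$ to this bound. Hence, for fixed $S$, relative regret vanishes whenever $W_0/V_P^*$ is polynomially bounded in $H$ and $(\log H)^{2\beta}\ll N\ll H$.

\section{Theoretical Foundations: Sensitivity of Dynamic Programs}\label{sec:found}

Theorems~\ref{thm:general}--\ref{thm:episode} rest on the following statement, which involves no sampling.

\begin{thm}[Sharp sensitivity]\label{thm:sens}
For all distributions $P,Q$, every $S\ge1$ and every horizon,
\[
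10^{-6}\min\{1,D_S(P,Q)\}\ \le\ \sup_{\Mc_S}\Rc_P(\pi_Q)\ \le\ 752\min\{1,D_S(P,Q)\}.
\]
The same bounds hold for $\sup_{\Mc_S}|V_P^*-V_Q^*|$.
\end{thm}

We have not optimized the constants. The three standard bounds follow from
\begin{equation}\label{eq:three}
D_S(P,Q)\le\min\big\{n\,\mathrm{TV}(P,Q),\ \sqrt n\,h(P,Q),\ S\|\varphi\|_\infty\big\}.
\end{equation}

\paragraph{How much an input can matter.}
Let $U_t$ be the optimal values under $Q$, and run $\pi_Q$ with inputs from $P$. The change in planned total reward caused by input $x$ in period $t$ is
\begin{equation}\label{eq:g}
g_t(x)=\sum_{s'}p(s'|s_t,a_t,x)\big[w_tr(s_t,a_t,x,s')+U_{t+1}(s')\big]-U_t(s_t).
\end{equation}
Taking expectations over $s_t$ with $x$ fixed, define
\[
G(x)=\sum_t\E|g_t(x)|,\qquad B=2\int G|\varphi|\,d\mu .
\]

\begin{prop}[Fluctuations of the planned value]\label{prop:fluct}
We have $|V_P(\pi_Q)-V_Q^*|\le B<\infty$. Moreover:
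\begin{itemize}
\item[(i)] If the problem has size at most $S$, then $\int G\,dP\le3S(V_Q^*+B)$.
\item[(ii)] If the problem is normalized, then $G\le H$ and $\int G^2dP\le2H(1+B)$.
\end{itemize}
\end{prop}

Part (i) is what removes the horizon. A bounded martingale can accumulate absolute increments of order $\sqrt H$. The planned value, however, is confined to $S$ monotone curves $t\mapsto U_t(s)$, and its expected movement away from each curve is bounded.

When $B$ is small, the $L^1$, $L^2$ and $L^\infty$ norms of $G$ are thus at most of order $S$, $\sqrt H$ and $H$. Lemma~\ref{lem:dual} shows that $D_S$ is, up to a constant, the largest integral of $\varphi$ against a function satisfying these three constraints.

\paragraph{There are no further constraints.}
A function attaining that integral can be turned into a control problem. A scaled copy of it serves as the net inflow to a finite buffer, and the controller must decide at the outset whether to operate the buffer or take a fixed payment.

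\begin{prop}[A hard problem for each pair]\label{prop:hard}
Let $P\ne Q$ and $\kappa=10^{-6}\min\{1,D_S(P,Q)\}$. After possibly exchanging $P$ and $Q$, there is a problem in $\Mc_S$, with a distinguished first action called \emph{safe}, such that:
\begin{itemize}
\item[(i)] $V_Q^*\ge1/2$ and $V_P^*\ge V_Q^*+\kappa$;
\item[(ii)] every policy that starts with the safe action has regret at least $\kappa$ under $P$;
\item[(iii)] every policy that starts with another action has regret at least $\kappa$ under $Q$.
\end{itemize}
The problem has at most $S$ states if $S\ge5$. Otherwise it has three states and free disposal.
\end{prop}

\paragraph{Outline of the proofs.}
Appendix~\ref{app:D} establishes the dual description of $D_S$ and evaluates $D_S$ for regular families. Appendix~\ref{app:sens} proves the two propositions and Theorem~\ref{thm:sens}. Appendix~\ref{app:main} combines them with Lemma~\ref{lem:est} and two-point testing bounds to prove Theorems~\ref{thm:general}--\ref{thm:relative}.

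\section{Illustration}\label{sec:examples}

In the following examples the parameter ranges over a compact convex set with nonempty interior. For exponential families, this set lies in the interior of the natural parameter space. The table assumes $S^2\le H$, small $\epsilon$ and fixed confidence.

\begin{center}
\begin{tabular}{lcl}
\toprule
Family & $\beta$ & Order of $N^*$\\
\midrule
Laplace location & $0$ & $S^2/\epsilon^2$\\
Gaussian mean & $1/2$ & $S^2\log(eH/S^2)/\epsilon^2$\\
Density $\propto e^{-|x-\theta|^\alpha}$, $\alpha\ge1$ & $1-1/\alpha$ & $S^2\log^{2-2/\alpha}(eH/S^2)/\epsilon^2$\\
Exponential rate, Pareto index & $1$ & $S^2\log^2(eH/S^2)/\epsilon^2$\\
Any minimal exponential family & at most $1$ & at most $S^2\log^2(eH/S^2)/\epsilon^2$\\
Density $\propto e^{-|x-\theta|^\alpha}$, $0<\alpha<1$ & -- & at most $(S/\epsilon)^{2/\alpha}$\\
Uniform on $[0,\theta]$, $\theta\in[1,2]$ & -- & $H/\epsilon$\\
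\bottomrule
\end{tabular}
\end{center}

\paragraph{Location families.}
Let $\alpha\ge1$ and $\theta'=\theta+\Delta$. Condition (R1) follows from $h\ge\mathrm{TV}\ge P_\theta(\theta<X\le\theta')\ge c\Delta$. Condition (R2) follows from $|\Lambda|\le\alpha\Delta(|X-\theta|+\Delta)^{\alpha-1}$ and $P_\theta(|X-\theta|>Cu^{1/\alpha})\le e^{-u}$. For (R3), put $y=u^{1/\alpha}/2$. The interval $[\theta-2y,\theta-y]$ has probability at least $ce^{-u}$, and on it $\Lambda\ge\alpha\Delta y^{\alpha-1}$.

If $\alpha<1$, then $|\Lambda|\le\Delta^\alpha$, so $D_S\le S\Delta^\alpha$ by \eqref{eq:three}. The stated bound follows from Theorem~\ref{thm:sens} and Chebyshev's inequality for the sample mean.

\paragraph{Exponential families.}
Strong convexity of the log-partition function on the parameter set gives (R1). If $Y$ is the sufficient statistic, then $|\Lambda|\le\Delta(|Y|+C)$ and $Y$ has uniformly exponential tails. This gives (R2) with $\beta=1$. For exponential distributions with rates $\theta$ and $\theta+\Delta$, we have $\Lambda\ge\Delta(X-1/\theta)$. This is at least $\Delta u/\theta$ with probability $e^{-u-1}$, which gives (R3). The Pareto case follows by taking logarithms.

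\paragraph{A moving endpoint.}
For the uniform family, $h^2\asymp\mathrm{TV}\asymp\Delta$, and $|\varphi|=1$ on a set of $\mu$-measure at least $\Delta/4$. Hence $\min\{1,D_S\}\asymp\min\{1,H\Delta\}$ and $\nu(\epsilon)\asymp H/\epsilon$. By Theorem~\ref{thm:general}, a single unknown parameter can thus require a full horizon of data, even under free disposal.

\section{Discussion and Open Problems}\label{sec:disc}

Our results are minimax over a class of problems, and an individual problem can be easier. In particular, they do not recover the $(\log\log H)^2$ saving or the single-sample theorem that \citet{RZZ} obtain for their stopping problem. A characterization for each individual problem remains open. So does the sharp dependence on the dimension, since the bounds of Theorem~\ref{thm:general} can differ by a factor of order $d$.

Time homogeneity cannot be dropped. With time-varying transitions, a fixed number of states can detect a coin bias that is inverse polylogarithmic in $H$ \citep{BV}, which Theorem~\ref{thm:sens} rules out in our model. Finally, we assumed that inputs are fully observed during exploration. Theorem~\ref{thm:sens} applies to any estimate, however it was obtained, but we have not determined the cost of censored observations.

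\appendix

\section{Characterizing the Divergence}\label{app:D}

Write $D=D_S(P,Q)$. The first lemma is an averaged form of a duality familiar from interpolation between sequence spaces; compare \citet{MS}.

\begin{lemma}[Duality]\label{lem:dual}
Let $\mathcal G_S$ be the set of functions $f$ with
\[
\int|f|\,d\mu\le S,\qquad\int f^2d\mu\le n,\qquad|f|\le n .
\]
\begin{itemize}
\item[(i)] Every $f\in\mathcal G_S$ satisfies $\int|f\varphi|\,d\mu\le15D$.
\item[(ii)] Some $f\in\mathcal G_S$ satisfies $f\varphi\ge0$ and $\int f\varphi\,d\mu=D$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $X_1,\ldots,X_n$ be independent with law $\mu$, and put $\varphi_i=|\varphi(X_i)|$. Let $\Phi$ be the Euclidean norm of the $k$ largest $\varphi_i$, so that $D=\E\Phi$. Break ties uniformly at random.

(i) Put $f_i=|f(X_i)|$. If some index lies outside the top $k$, then $k=S^2$ and that index has $\varphi_i\le\Phi/S$. Applying Cauchy--Schwarz to the top $k$ indices gives
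\[
\sum_if_i\varphi_i\le\Phi\Big[\Big(\sum_if_i^2\Big)^{1/2}+\frac1S\sum_if_i\Big].
\]
Let $E_i$ be the event that $\sum_{j\ne i}f_j^2\le4n^2$ and $\sum_{j\ne i}f_j\le4nS$. It is independent of $X_i$, and by Markov's inequality it has probability at least $1/2$. If any $E_i$ occurs, the bracket is at most $(\sqrt5+5)n$, because $f_i\le n$. Therefore
\[
\frac n2\int|f\varphi|\,d\mu\le\E\sum_if_i\varphi_i\one_{E_i}\le(\sqrt5+5)nD .
\]

(ii) Let $a_i=\varphi_i/\Phi$ if $\Phi>0$ and $i$ is in the top $k$, and let $a_i=0$ otherwise. Then $\sum a_i\varphi_i=\Phi$, $\sum a_i^2\le1$ and $\sum a_i\le\sqrt k\le S$. Define
\[
f(x)=n\,\mathrm{sign}(\varphi(x))\,\E[a_1\mid X_1=x].
\]
Clearly $|f|\le n$ and $f\varphi\ge0$. Exchangeability gives $\int f\varphi\,d\mu=\E\Phi$ and $\int|f|\,d\mu\le S$. Jensen's inequality gives $\int f^2d\mu\le n^2\E a_1^2\le n$.
\end{proof}

\begin{lemma}[Regular families]\label{lem:reg}
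Assume \emph{(R1)} and \emph{(R2)}. Then $h(P_\theta,P_{\theta'})\asymp\Delta$, the family has finite dimension, and $D\le C\Delta\sqrt{\Nc}$. For $u\ge1$ and $\eta=K\Delta u^\beta$,
\begin{equation}\label{eq:tail}
\int\varphi^2\one\{|\varphi|>\eta\}\,d\mu\le C\eta^2e^{-u}.
\end{equation}
The pairs in \emph{(R3)} also satisfy $D\ge c\min\{1,\Delta\sqrt{\Nc}\}$.
\end{lemma}

\begin{proof}
We have $|\varphi|=\tanh(|\Lambda|/2)\le|\Lambda|$. Apply (R2) to both orderings of the pair. It shows that, under $\mu$, $|\varphi|$ is stochastically dominated by $K\Delta\max\{1,Z\}^\beta$, where $Z$ is a standard exponential variable.

By \eqref{eq:hell} this gives $h\le C\Delta$, and so $h\asymp\Delta$ by (R1). Finite dimension follows by a Euclidean volume comparison. The left side of \eqref{eq:tail} is at most $K^2\Delta^2e^{-u}\E(u+Z)^{2\beta}\le C\eta^2e^{-u}$.

Now take $u=\log(en/k)\ge1$. Since $\Phi^2\le k\eta^2+\sum_i\varphi_i^2\one\{\varphi_i>\eta\}$,
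\[
D^2\le\E\Phi^2\le k\eta^2+Cn\eta^2e^{-u}\le C\Delta^2\Nc .
\]

For a pair in (R3), with the same $u$, we have $|\varphi|\ge\tanh(\Delta u^\beta/(2K))$ on a set of $\mu$-measure at least $ak/n$, where $a=1/(2eK)$. Let $J$ be binomial with parameters $n$ and $ak/n$. From $\min\{J,k\}\ge J-J(J-1)/k$ we get
\[
\E\sqrt{\min\{J,k\}}\ge\frac{\E\min\{J,k\}}{\sqrt k}\ge(a-a^2)\sqrt k .
\]
Thus $D\ge c\sqrt k\min\{1,\Delta u^\beta\}\ge c\min\{1,\Delta\sqrt{\Nc}\}$.
\end{proof}

\section{Proofs of the Sensitivity Results}\label{app:sens}

\begin{proof}[Proof of Proposition~\ref{prop:fluct}]
By time homogeneity, $U_t(s)$ is the optimal value from $s$ under the weights $w_t,w_{t+1},\ldots$. The weights are nonincreasing and the rewards are nonnegative, so
\begin{equation}\label{eq:mono}
0\le U_{t+1}(s)\le U_t(s)\le w_tH\int W\,dQ .
\end{equation}
In particular,
\begin{equation}\label{eq:envelope}
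G(x)\le H\Big(W(x)+H\int W\,dQ\Big).
\end{equation}
Hence $B<\infty$, and the sums below converge.

Let $\E_t$ denote conditional expectation given the history before $X_t$. Put
\[
Y_t=U_t(s_t),\qquad Z_t(x)=Y_t+g_t(x)=w_t\bar r_t(x)+\bar U_t(x).
\]
Here $\bar r_t(x)$ and $\bar U_t(x)$ are the conditional means of $r_t$ and $Y_{t+1}$ given that history and $X_t=x$. Bellman's equation under $Q$ says that $\int g_t\,dQ=0$. Therefore
\[
b_t:=\int g_t\,dP=2\int g_t\varphi\,d\mu,\qquad\sum_t\E|b_t|\le B .
\]
We also have $\E_t[w_tr_t+Y_{t+1}]=Y_t+b_t$, $Y_1=V_Q^*$ and $\E Y_t\to0$. Summing over $t$ gives
\begin{equation}\label{eq:telescope}
V_P(\pi_Q)-V_Q^*=\sum_t\E b_t ,
\end{equation}
which proves the first claim.

\emph{Part (i), at most $S$ states.} Fix a state $s$ and let $A_t=\min\{Y_t,U_t(s)\}\ge0$. By \eqref{eq:mono}, Jensen's inequality over the next state, and $\bar r_t\ge0$,
\[
\E_tA_{t+1}\le\E_t\min\{Y_{t+1},U_t(s)\}\le\int\min\{Y_t+g_t,\,U_t(s)\}\,dP .
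\]
If $s_t=s$, the right side equals $A_t-\int g_t^-dP$. Otherwise Jensen's inequality bounds it by $\min\{Y_t+b_t,U_t(s)\}\le A_t+|b_t|$. In both cases,
\[
\one\{s_t=s\}\int g_t^-dP\le A_t-\E_tA_{t+1}+|b_t| .
\]
Take expectations and sum over $t$. The right side sums to at most $A_1+B\le V_Q^*+B$. Now sum over $s$ and use $|g_t|=2g_t^-+g_t$ to obtain
\[
\int G\,dP\le2S(V_Q^*+B)+B\le3S(V_Q^*+B).
\]

\emph{Part (i), free disposal.} For each $x$, some action produces the transition $p(\cdot|s_t,a_t,x)$ whatever the input is, and its reward is nonnegative. Bellman's equation then gives $Y_t\ge\bar U_t(x)$, so $g_t^+\le w_t\bar r_t$. By $|g_t|=2g_t^+-g_t$ and \eqref{eq:telescope},
\[
\int G\,dP\le2V_P(\pi_Q)-\big(V_P(\pi_Q)-V_Q^*\big)\le2V_Q^*+B .
\]

\emph{Part (ii).} Normalization and $w_{t+j-1}\le w_tw_j$ imply that the weighted reward from period $t$ onward is at most $w_t$ on every feasible path. So $Y_t$ and $Z_t(x)$ lie in $[0,w_t]$. This gives $|g_t|\le w_t$ and $G\le H$.

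The rest is the usual total variance argument, with an extra drift term. We have
\[
Z_t^2-\bar U_t^2=w_t\bar r_t(Z_t+\bar U_t)\le2w_t^2\bar r_t,\qquad \int\bar U_t^2dP\le\E_tY_{t+1}^2 .
\]
Since $\int g_t^2dP=\int Z_t^2dP-Y_t^2-2Y_tb_t$, it follows for $t\le T$ that
\[
\frac1{w_t}\int g_t^2dP\le2\,\E_t[w_tr_t]+\frac{\E_tY_{t+1}^2}{w_{t+1}}-\frac{Y_t^2}{w_t}+2|b_t| ,
\]
with the convention $0/0=0$. The expectations of the right sides sum to at most $2+2B$. Finally, Cauchy--Schwarz gives $G(x)^2\le H\sum_{t\le T}\E g_t(x)^2/w_t$. Integrating against $P$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
We will use the following properties of the weights:
\begin{equation}\label{eq:weights}
\sum_{t>j}w_t\le Hw_{j+1},\qquad w_{2n+1}\le\frac H{2n}\le\frac12,\qquad w_{8n+1}\le w_{2n+1}^4\le\frac H{16n}.
\end{equation}
We first construct an uncontrolled normalized system whose values under $P$ and $Q$ satisfy $v_P-v_Q\ge4\kappa$. We then add the initial decision.

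\emph{Step 1: a buffer, for $S\ge5$.} Let $m=\lfloor(S-3)/2\rfloor$, so that $m\ge S/6$. Take $f$ from Lemma~\ref{lem:dual}(ii) and put
\[
c_0=\frac1{2000},\qquad\lambda=\frac{c_0m}{n\max\{1,D\}},\qquad y(x)=\lambda\Big(f(x)-\int f\,d\mu\Big).
\]
The buffer level starts at $0$ and lives in $\{-m,\ldots,m\}$. On input $x$ it receives the increment $\xi=\lfloor y(x)+\zeta\rfloor$, where $\zeta$ is an independent uniform variable on $[0,1)$. It is then clipped to $[-m,m]$. If the new level is $z$, the reward is $(z+m)/(2mH)\in[0,1/H]$.

The increments have four properties.
\begin{itemize}
\item[(a)] Since $|y|\le2\lambda n\le m/2$, we have $|\xi|\le\lceil m/2\rceil$.
\item[(b)] The mean of $\xi$ is $\lambda D$ under $P$ and $-\lambda D$ under $Q$, and $\lambda D\le c_0m/n$.
\item[(c)] Given $x$, the second moment of $\xi$ is at most $y^2+|y|$. Both $P$ and $Q$ are at most $2\mu$. So under either law, $\E\xi^2\le2\lambda^2n+4\lambda S\le26c_0m^2/n$.
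\item[(d)] We have $P\ge Q$ on $\{f>0\}$ and $P\le Q$ on $\{f<0\}$. Hence $f(X)$, and therefore $\xi$, is stochastically larger under $P$ than under $Q$.
\end{itemize}

By (d), we may couple the increments as i.i.d.\ pairs with $\xi_i^P\ge\xi_i^Q$. The level after $t$ steps is nondecreasing in each increment, so the coupled levels satisfy $z_t^P\ge z_t^Q$ for all $t$.

Fix $t\le2n$, and replace $\xi_i^Q$ by $\xi_i^P$ one index at a time. At the $i$th replacement, let $E_i$ be the event that all partial sums of the other $t-1$ increments are at most $m/2$ in absolute value. By (b), the means of these sums are at most $2c_0m\le m/4$ in absolute value. By (c) and Kolmogorov's maximal inequality,
\[
\Pr(E_i^c)\le\frac{52c_0m^2}{(m/4)^2}<\frac12 .
\]
On $E_i$, property (a) shows that all partial sums, with either value of the $i$th increment, are at most $\lfloor m/2\rfloor+\lceil m/2\rceil=m$ in absolute value. No clipping occurs, so the replacement raises the final level by exactly $\xi_i^P-\xi_i^Q$. Off $E_i$ it does not lower the level. Since $E_i$ is independent of the $i$th pair, we get $\E[z_t^P-z_t^Q]\ge t\lambda D$.

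Using $t\ge w_1+\cdots+w_t$ and \eqref{eq:weights},
\[
\sum_{t\le2n}tw_t\ge\frac12\Big(\sum_{t\le2n}w_t\Big)^2\ge\frac{H^2}8 .
\]
As $n\le2H$, we conclude that
\[
v_P-v_Q\ge\frac{\lambda D}{2mH}\cdot\frac{H^2}8\ge\frac{c_0}{32}\min\{1,D\}\ge4\kappa .
\]

\emph{Step 2: a single sale, for $S\le4$.} Write $D_1=D_1(P,Q)$, so that $D\le4D_1$. Take $f\in\mathcal G_1$ from Lemma~\ref{lem:dual}(ii). Exchanging $P$ and $Q$ reverses the signs of $\varphi$ and $f$, so we may assume that $\int f^+\varphi\,d\mu\ge D_1/2$.

The system holds one item. On input $x$ it sells the item, for reward $1$, with probability $f^+(x)/(32n)$. It then moves to an absorbing end state with no rewards. The per-period sale probabilities satisfy $q_P\le1/(16n)$ and $q_P-q_Q\ge D_1/(32n)$. The value at sale probability $q$ is
\begin{equation}\label{eq:sale}
v(q)=\sum_t(w_t-w_{t+1})\big(1-(1-q)^t\big).
\end{equation}
For $q\le1/(16n)$ we have $(1-q)^{8n}\ge1/2$. So by \eqref{eq:weights},
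\[
v'(q)\ge\frac12\sum_{t\le8n}t(w_t-w_{t+1})=\frac12\Big(\sum_{t\le8n}w_t-8nw_{8n+1}\Big)\ge\frac H8 .
\]
Hence $v_P-v_Q\ge D_1/512\ge4\kappa$.

\emph{Step 3: the initial decision.} Add a start state that is never revisited. In the buffer case, also add an absorbing end state with no rewards. In the start state, the safe action pays $(v_P+v_Q)/2$ and moves to the end state. A second action runs the system above, beginning in the current period. The buffer problem has $2m+3\le S$ states, and the sale problem has three.

In the sale problem, add for each $q\in[0,1]$ an action with no reward that discards the item with probability $q$ and keeps it otherwise. These actions are available in the start and holding states, and they give free disposal. Under a policy that avoids the safe action, the probability of a sale by time $t$ is still at most $1-(1-q_Q)^t$ under $Q$, and likewise under $P$. By the summation by parts behind \eqref{eq:sale}, such a policy earns at most $v_Q$ and $v_P$ respectively.

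Finally, halve all rewards and add $1/2$ to every reward in the start state. The problem remains normalized. Statements (i)--(iii) hold with $(v_P-v_Q)/4\ge\kappa$ in place of $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sens}]
For the lower bounds we may assume $P\ne Q$. In the problem of Proposition~\ref{prop:hard}, the policy $\pi_Q$ starts with the safe action and $\pi_P$ does not. So $\Rc_P(\pi_Q)$, $\Rc_Q(\pi_P)$ and $|V_P^*-V_Q^*|$ are all at least $\kappa$. This covers both orderings of the pair.

The upper bounds are trivial if $D>1/360$, so assume $D\le1/360$. On $\{|\varphi|\le1/2\}$ we have $d\mu\le2\,dP$. Proposition~\ref{prop:fluct} and $V_Q^*\le1$ then give
\[
\frac{G\,\one\{|\varphi|\le1/2\}}{6(1+B)}\in\mathcal G_S .
\]
Let $q=\mu(|\varphi|>1/2)$. Then $D\ge\frac12(1-(1-q)^n)\ge\frac14\min\{1,nq\}$, and so $nq\le4D$. By Lemma~\ref{lem:dual}(i) and $G\le n$,
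\[
B\le180(1+B)D+2nq\le188D+B/2 .
\]
Thus $B\le376D$, and
\[
V_P^*\ge V_P(\pi_Q)\ge V_Q^*-376D .
\]
Since $D$ is symmetric, we also have $V_Q^*\ge V_P^*-376D$. These two inequalities give both upper bounds.
\end{proof}

\section{Proofs of the Main Theorems}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By \eqref{eq:three}, $\nu(\epsilon)\le n/\epsilon^2$ is finite. Let $N$ be the least integer exceeding $C\nu(\epsilon/C)(d+\log(1/\delta))$, with $C$ large. By Lemma~\ref{lem:est}, with probability at least $1-\delta$ we have $h^2(P,\widehat P)<1/\nu(\epsilon/C)$, where $1/0=\infty$. The definition of $\nu$ then forces $D_S(P,\widehat P)<\epsilon/C$. Theorem~\ref{thm:sens} bounds the regret by $\epsilon$.

For the lower bound, take $C\ge3\cdot10^6$. We may assume $\nu(C\epsilon)>1$. Consider any pair in $\Fc$ with $D_S(P,Q)\ge C\epsilon$ and $h^2\le1$. The problem of Proposition~\ref{prop:hard} has $\kappa\ge3\epsilon$.

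A policy with regret at most $\epsilon$ under $P$ starts with the safe action with probability at most $1/3$. A policy with regret at most $\epsilon$ under $Q$ does so with probability at least $2/3$. A successful learner therefore yields a test between $P^{\otimes N}$ and $Q^{\otimes N}$ with both error probabilities at most $\delta$. By Cauchy--Schwarz,
\[
2\delta\ge\int\min\{dP^{\otimes N},dQ^{\otimes N}\}\ge\frac12\Big(1-\frac{h^2}2\Big)^{2N}\ge\frac12e^{-2Nh^2}.
\]
Since $\delta\le1/8$, this gives $N\ge\log(1/\delta)/(6h^2)$. Take the supremum over such pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Lemma~\ref{lem:reg} gives $D_S\le Ch\sqrt{\Nc}$, so $\nu(\epsilon)\le C\Nc/\epsilon^2$. For small $\epsilon$, the pair in (R3) at distance $C\epsilon/\sqrt{\Nc}$ has $D_S\ge\epsilon$. Since $h\asymp\Delta$, this gives $\nu(\epsilon)\ge c\Nc/\epsilon^2$. Now apply Theorem~\ref{thm:general}. Its additive constants are absorbed because $\Nc\ge1$ and $\epsilon$ is small.
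\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:episode}]
(i) Fix $P\ne Q$ in $\Fc$ and take the problem of Proposition~\ref{prop:hard}. Let $j=\lfloor1/(16h^2)\rfloor$, so that $\mathrm{TV}(P^{\otimes j},Q^{\otimes j})\le\sqrt j\,h\le1/4$. Consider the events
\[
E_1=\{\sigma\le j,\text{ first action safe}\},\quad E_2=\{\sigma>j\},\quad E_3=\{\sigma\le j,\text{ first action not safe}\}.
\]
They form a partition that is determined by the first $j$ inputs and the learner's randomization. Hence $\Pr_P(E_1)+\Pr_P(E_2)+\Pr_Q(E_3)\ge3/4$.

The inputs after time $\sigma$ are fresh independent draws. So the conditional regret, given the past and the first action, is always nonnegative. It is at least $\kappa$ on $E_1$ under $P$ and on $E_3$ under $Q$. On $E_2$ under $P$ it is at least
\[
\frac{1-\gamma^{j+1}}2\ge\frac{1-e^{-(j+1)/H}}2\ge\frac14\min\Big\{1,\frac1{16Hh^2}\Big\}.
\]
The regrets under $P$ and $Q$ therefore sum to at least $c\min\{1,D_S,1/(Hh^2)\}$. Taking the supremum over pairs gives $\Rc^*\ge c\rho$.

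For the upper bound, explore for $N=\lfloor CH\rho(d+\log(1/\rho))\rfloor+1$ periods. This costs at most $1-\gamma^N\le N/H$. By Lemma~\ref{lem:est}, with probability at least $1-\rho$ we have $h^2(P,\widehat P)<1/(H\rho)$. The definition of $\rho$ then forces $\min\{1,D_S(P,\widehat P)\}\le\rho$. By Theorem~\ref{thm:sens}, the total regret is at most $N/H+753\rho$.

(ii) Lemma~\ref{lem:est} gives $\E\,h(P,\widehat P)\le C/\sqrt N$. By Lemma~\ref{lem:reg} and Theorem~\ref{thm:sens}, the plug-in policy has regret at most $N/H+C\sqrt{\Nc/N}$. The stated choice of $N$ gives the upper bound.

For the lower bound, take the pair in (R3) with $\Delta=(H\sqrt{\Nc})^{-1/3}/K$. Lemma~\ref{lem:reg} gives $\rho\ge c\min\{1,(\Nc/H)^{1/3}\}$. Finally, $\Nc/n=x\log^{2\beta}(e/x)$ with $x=k/n\in(0,1]$. This expression is bounded, and it tends to zero if and only if $x$ does.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relative}]
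Let $Q$ be a member of the family at parameter distance $\Delta$ from $P$. Put $u=2\log(eH^2W_0/V_P^*)$ and $\eta=K\Delta u^\beta$. Since $V_P^*\le HW_0$, we have $u\ge2$. We claim that
\begin{equation}\label{eq:rel}
\Rc_P(\pi_Q)\le CS\eta\,V_P^* .
\end{equation}
This is trivial if $S\eta>1/24$, so assume $S\eta\le1/24$.

Split the integral defining $B$ according to whether $|\varphi|\le\eta$. On that set, use $d\mu\le2\,dP$ and Proposition~\ref{prop:fluct}(i). On its complement, use Cauchy--Schwarz, \eqref{eq:tail}, and the bound $\|G\|_{L^2(\mu)}\le2H^2W_0$ from \eqref{eq:envelope}. The result is
\[
B\le12S\eta(V_Q^*+B)+CH^2W_0\,\eta e^{-u/2}\le12S\eta V_Q^*+B/2+C\eta V_P^* .
\]
Hence
\[
V_P(\pi_Q)\ge(1-24S\eta)V_Q^*-2C\eta V_P^* .
\]
Now run $\pi_P$ under $Q$ and repeat the argument with the same $u$ and $\eta$. This gives
\[
V_Q^*\ge V_Q(\pi_P)\ge(1-24S\eta-2C\eta)V_P^* .
\]
The last two displays imply \eqref{eq:rel}. Set $Q=\widehat P$ and take expectations. Lemma~\ref{lem:est} and (R1) give $\E\Delta\le C/\sqrt N$, which completes the proof.
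\end{proof}

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}

We use a Le~Cam--Birg\'e tournament with the test statistic of \citet{Suresh}. Let $r=\sqrt{d/N}$, and let $\mathcal N$ be a maximal subset of $\Fc$ whose pairwise Hellinger distances exceed $r$. A ball of radius $2^{j+1}r$ is covered by $e^{d(j+2)}$ balls of radius $r/2$, so it contains at most that many points of $\mathcal N$. In particular, $\mathcal N$ is finite.

For distinct $P_0,Q\in\mathcal N$, let $\varphi=(dP_0-dQ)/(dP_0+dQ)$. Say that $Q$ \emph{beats} $P_0$ if $\sum_{i\le N}\varphi(X_i)\le0$. Let $\ell(P_0)$ be the largest distance from $P_0$ to a point that beats it, or $0$ if there is none. Let $\widehat P$ minimize $\ell$. Of any two points, at least one beats the other. Hence $h(\widehat P,P_0)\le\ell(P_0)$ for every $P_0\in\mathcal N$.

Choose $P_0\in\mathcal N$ with $h(P,P_0)\le r$, and let $Q\in\mathcal N$ satisfy $h(P_0,Q)\ge12r$. Put $\chi=\frac12\int\varphi^2\,d(P_0+Q)$. By \eqref{eq:hell}, $\chi\ge h^2(P_0,Q)/2$, and so $r\le\sqrt\chi/8$. We have $\int\varphi\,dP_0=\chi$ and $\|\varphi\|_{L^2(P_0)}\le\sqrt{2\chi}$. The triangle inequality and Cauchy--Schwarz give
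\[
\|\varphi\|_{L^2(P)}\le\sqrt{2\chi}+r\le2\sqrt\chi,\qquad
\Big|\int\varphi\,d(P-P_0)\Big|\le r\big(\|\varphi\|_{L^2(P)}+\|\varphi\|_{L^2(P_0)}\big)\le\frac\chi2 .
\]
Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, it follows that $\int e^{-\varphi/16}dP\le1-\chi/64$. By Markov's inequality, $Q$ beats $P_0$ with probability at most $\exp(-Nh^2(P_0,Q)/128)$.

For $J\ge6$, a union bound over dyadic shells gives
\[
\Pr\big(\ell(P_0)>2^Jr\big)\le\sum_{j\ge J}\exp\Big(d(j+2)-\frac{4^jd}{128}\Big)\le\exp\Big(-\frac{4^Jd}{256}\Big).
\]
Choose the least $J\ge6$ with $4^Jd\ge256u$. Then, with probability at least $1-e^{-u}$, we have $h^2(\widehat P,P)\le(2^J+1)^2r^2\le C(d+u)/N$. \qed

\end{document}
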